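# Learning piecewise Lipschitz functions in recurring environments from semi-bandit feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

One run of a parameterized algorithm typically reveals its utility only on the piece of parameter space containing the chosen parameter. We study online optimization of piecewise Lipschitz functions with this *semi-bandit* feedback, against a baseline that moves among $m$ points of $[0,1]^d$ in $s$ phases. With $M$ pieces per round, relearning after every shift gives regret $\tilde O(\sqrt{sMT})$. We determine how much can be saved by remembering. If a cube of side $\epsilon$ meets $O(1+M\epsilon^r)$ pieces and $2\le m\le M$, the minimax regret is

$$\tilde\Theta\Big(\min\Big\{T,\sqrt{sT\big(m+M(m/s)^{r/d}\big)}\Big\}\Big),$$

apart from the usual dispersion term. Thus the dimension enters the exponent of the number of shifts, which does not happen with full information. The upper bound follows from a guarantee for arbitrary partitions that change on every round and are not announced. For long horizons, the lower bound holds even for piecewise constant utilities with convex pieces.

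## 1 Introduction

In online algorithm configuration, a learner selects a parameter $\rho_t\in\mathcal C\subset\mathbb R^d$ on each of $T$ rounds and earns the utility $u_t(\rho_t)$ of the corresponding algorithm on a new problem instance. A small change of parameter can alter the algorithm's execution, so $u_t$ is usually only piecewise Lipschitz. Learning is still possible when the discontinuities are *dispersed* [7].

Balcan, Dick and Sharma [6] extended this theory to changing environments. Their most refined benchmark, due to Bousquet and Warmuth [8], has $s$ phases but only $m$ distinct parameters, as when a few kinds of workload keep returning. They obtained regret $\tilde O(\sqrt{T(md+s)}+mT^{1-\beta})$, where $\beta$ measures dispersion. Each parameter is learned once, and returning to it is cheap.

Their algorithms need the whole function $u_t$, which can require running the configured algorithm once for every piece. A single run reveals only one piece. This is the semi-bandit feedback of Balcan, Dick and Pegden [5], and shifting regret under such feedback is the open problem posed in [6]. Combining Exp3-SET [1] with Fixed Share [11] in the standard way gives $\tilde O(\sqrt{sMT})$ for $M$ pieces, which pays for a full search after every shift. We ask whether a learner that sees one piece per round can benefit from recurrence.

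*Our results*: We answer this question up to logarithmic factors in every fixed dimension. Suppose that a cube of side $\epsilon$ meets $O(1+M\epsilon^r)$ pieces. Then the cost $M$ of a shift can be replaced by

$$m+M(m/s)^{r/d}$$

(Theorem 5), and this is optimal for $2\le m\le M$ (Theorem 13). To see where the expression comes from, consider a parameter that recurs $s/m$ times. It can be found by inspecting an $m/s$ fraction of the domain in each phase. That fraction is a cube of side $(m/s)^{1/d}$, and the cost of inspecting it is the number of pieces it meets. The table omits logarithms and the dispersion term.

| Feedback | Regret |
|---|---|
| Full information [6] | $\sqrt{T(md+s)}$ |
| Semi-bandit, without using recurrence | $\sqrt{sMT}$ |
| Smoothed intervals or hyperplane arrangements ($r=d$), this paper | $\sqrt{m(s+M)T}$ |
| Slabs with changing directions ($r=1$), this paper | $\sqrt{T(ms+Mm^{1/d}s^{1-1/d})}$ |

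The number of pieces alone therefore does not determine the regret. Their shape matters as well. Our upper bounds follow from one result, Theorem 4, which makes no geometric or distributional assumption on the partitions.

Long-term memory with partial feedback has been studied for a fixed finite set of arms. Zheng et al. [17] observe that the direct bandit versions of full-information algorithms gain essentially nothing from recurrence, and they obtain improvements for sparse losses. Azizi et al. [4] use bandit submodular maximization to obtain improvements when there are many phases, with a term proportional to $Ts^{-1/3}$. In our setting the pieces cannot serve as arms, because they change on every round and are unknown when the learner plays.

We use several known ideas. Random checks at many scales appear in [3]. Zhang [16] pays for additional exploration with the gains of interval subroutines over a main learner, and our analysis has a related cancellation. We also use Clarkson's iterative reweighting [10] and implicit exploration [12, 15]. The lower bound combines moment matching [9, 13] with a discrete form of filtered back-projection [14].

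*Overview*: Section 2 defines the model. Section 3 gives the algorithm and Section 4 analyzes it. Section 5 proves the matching lower bound. The remaining calculations are in the appendices.

## 2 Problem setup

Let $\mathcal C=[0,1]^d$. Before the game, an adversary chooses, possibly at random, utility functions $u_t:\mathcal C\to[0,1]$ and partitions $\Pi_t$ of $\mathcal C$ into *feedback sets*. Write $A_t(\rho)$ for the set of $\Pi_t$ containing $\rho$. On round $t$ the learner plays $\rho_t$, earns $u_t(\rho_t)$, and then observes $A_t(\rho_t)$ and the restriction of $u_t$ to it.

Throughout, $m\le s\le T$. Asymptotic notation may hide constants depending on $d$, and a tilde also hides logarithmic factors.

**Definition 1** ([6, 8]). A *comparator* is a sequence $\rho_1^*,\dots,\rho_T^*$ that takes at most $m$ values and changes value at most $s-1$ times. The *($m$-sparse, $s$-shifted) regret* is

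$$R_T=\mathbb E\Big[\sup_{\rho^*}\sum_{t=1}^T\big(u_t(\rho_t^*)-u_t(\rho_t)\big)\Big].$$

We use the dispersion condition of [6], with its hidden factor made explicit.

**Definition 2.** For $\beta\in(0,1]$, the utilities are *$\beta$-dispersed* with constants $L,D$ if, for all $\epsilon\ge T^{-\beta}$,

$$\mathbb E\Big[\max_{\rho}\big|\{t: u_t\text{ is not $L$-Lipschitz on }\mathcal B(\rho,\epsilon)\cap\mathcal C\}\big|\Big]\le D\epsilon T.$$

The corresponding condition on the feedback counts the sets that meet a small region.

**Definition 3.** Let $r\in\{1,\dots,d\}$. The feedback is *$(P,r)$-spread* if the pairs $(u_t,\Pi_t)$ are independent across rounds and, on each round, every axis-parallel cube of side $\epsilon\le1$ meets at most $(2+P\epsilon)^r$ feedback sets in expectation. We write $M=P^r$.

The rounds need not be identically distributed, and deterministic sequences are allowed. Here are three examples.

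* Let $d=1$, and let the boundaries be $k$ random points, each with density at most $\sigma$. Then $r=1$ and $P=k\sigma$. Such density bounds are the usual route to dispersion [5, 7].
* Let the boundaries be $k$ independent hyperplanes, each meeting any cube of side $\epsilon$ with probability at most $\sigma\epsilon$. The cube meets at most $\sum_{i\le d}\binom ki(\sigma\epsilon)^i$ regions in expectation, so $r=d$ and $P=k\sigma$.
* Let the execution depend on $\rho$ through $r$ instance-dependent linear scores, each compared with thresholds at spacing $1/P$. If the coefficient vectors have $\ell_1$ norm at most one, the feedback is $(P,r)$-spread.

## 3 An online algorithm with long-term memory

The algorithm works on a set $\mathcal X\subset\mathcal C$ of $N$ points, divided into $K$ fixed nonempty *cells*. Write $Q(\rho)$ for the cell containing $\rho$. We assume that $T$ is a power of two, appending rounds with zero utility and one feedback set if necessary. The *dyadic intervals of level $i$* are the sets $\{a2^i+1,\dots,(a+1)2^i\}\subseteq[T]$.

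There is one tuning parameter, $c\in[1,T]$. For a sufficiently large absolute constant $C_0$ and any interval $I$, put

$$\Lambda=\lceil C_0\ln(2NT)\rceil,\qquad n=2^{19}m\Lambda^3,\qquad b_I=8\Lambda c+\frac{n\Lambda^2|I|}{c}.$$

We have not optimized constants or logarithms.

The algorithm has three kinds of components. A *tracker* follows the best of a small random pool of points. *Audits* search random cells for points that beat the tracker, and these points become more likely to enter later pools. A *scout* tries to beat the tracker using an independent pool. Each round is assigned at random to at most one component, called its *owner*.

The tracker and scout are copies of a bandit version of Fixed Share. Its arms are *slots*, whose contents may be replaced during the game.

> **Algorithm 1: Fixed Share over $k$ slots**
>
> 1. Let $p$ be uniform on the slots.
> 2. On each round:
>    1. If this copy owns the round, draw $i\sim p$, play the point in slot $i$, and observe its payoff $v$. Multiply $p(i)$ by $1-\frac{1-v}{1+cp(i)}$ and normalize.
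>    2. In every case, replace $p$ by $(1-\frac1{2T})p+\frac1{2Tk}$.

Let $\lambda_t$ and $\lambda_t'$ be the expected payoffs of the tracker's and the scout's distributions on round $t$. The *advantage* of a point is

$$g_t(\rho)=u_t(\rho)-\lambda_t,\qquad g_I(\rho)=\sum_{t\in I}g_t(\rho).$$

The tracker will own each round with probability $1/4$. Hence $\hat\lambda_t=4u_t(\rho_t)\mathbf 1[\text{the tracker owns round }t]$ is an unbiased estimate of $\lambda_t$.

An audit looks for points of one cell whose advantage on $I$ is about $G$. It must observe all of them often enough without knowing the partitions, and it must avoid paying much for bad points. It therefore keeps two statistics: an advantage estimate $\hat g$, and a deficit $z$ that grows while a point goes unobserved.

> **Algorithm 2: Audit$(I,Q,G,\kappa)$**
>
> 1. Set $\eta=32\Lambda/G$ and $\theta=1/(3\Lambda G)$. Every $\rho\in Q$ starts alive, with $\hat g(\rho)=z(\rho)=0$.
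> 2. For each $t\in I$:
>    1. Permanently remove each $\rho$ with $|\hat g(\rho)|>1/\theta$. For alive points let $y_t(\rho)=e^{\eta z(\rho)-\Lambda}$. If these values sum to more than $\kappa/e$, remove all points.
>    2. Set $x_t(\rho)=y_t(\rho)e^{\theta\hat g(\rho)}$ for alive points, and $x_t=y_t=0$ elsewhere.
>    3. If this audit owns the round, play $\rho$ with probability $x_t(\rho)/\kappa$, and pass with the remaining probability.
>    4. For $\rho\in Q$, let $\omega_t(\rho)=1/(x_t(A_t(\rho))+\eta)$ if this audit played a point of $A_t(\rho)$, and $\omega_t(\rho)=0$ otherwise. Add $\omega_t(\rho)u_t(\rho)-\hat\lambda_t$ to $\hat g(\rho)$, and add $1-\omega_t(\rho)$ to $z(\rho)$.
> 3. *Flag* every alive point with $\hat g(\rho)\ge G/2$.

Here $x_t(A)=\sum_{\rho\in A}x_t(\rho)$. The removal rules ensure that $y_t/e\le x_t\le ey_t$ and $x_t(Q)\le\kappa$.

> **Algorithm 3: Audited Share**
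>
> 1. For each level, keep a distribution on $\mathcal X$, initially uniform. Give the tracker $n\Lambda$ slots per level. Give the scout $n$ slots per level, and an extra slot that plays a fresh sample from the tracker's current distribution.
> 2. For each $t=1,\dots,T$:
>    1. For each dyadic interval $I$ starting at $t$, let $w_I$ be the current distribution of its level. Refill that level's tracker and scout slots with independent samples from $w_I$.
>    2. For each such $I$ and each power of two $G\in[16b_I,|I|]$, start $k_G=\lceil G/c\rceil$ audits on independent uniformly random cells, with $\kappa=1/(2\Lambda^2k_G)$.
>    3. Choose the owner independently of everything else: the tracker and scout with probability $1/4$ each, and each running audit with its probability $\kappa$. Only the owner receives the feedback, except that all audits receive $\hat\lambda_t$. If there is no owner or the owner passes, play a fresh sample from the tracker's distribution and discard the feedback.
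>    4. For each dyadic interval $I$ ending at $t$, let $F_I$ be the set of points flagged by its audits. Double their weights in that level's distribution and normalize.

At most $\Lambda^2$ pairs $(I,G)$ are active at once, so the audit probabilities sum to at most $1/2$. The running time is polynomial in $N$ and $T$. For the grids used below, it is polynomial in $T$ for fixed $d$.

## 4 Analysis of the algorithm

### 4.1 Regret bounds

Let $\mu_t(Q)$ be the number of feedback sets that meet cell $Q$ on round $t$, and let $\bar\mu_t=\frac1K\sum_Q\mu_t(Q)$. Our general bound depends on the partitions only through the average cell and the comparator's cell.

**Theorem 4.** *Fix any sequence $(u_t,\Pi_t)$ and any comparator in $\mathcal X$, and let*

$$V=\sum_{t=1}^T\big(m+\bar\mu_t+\mu_t(Q(\rho_t^*))\big).$$

*Algorithm 3 satisfies*

$$\mathbb E\sum_{t=1}^T\big(u_t(\rho_t^*)-u_t(\rho_t)\big)\le O\big(\Lambda^4c(s+mK)+\Lambda^5V/c\big).$$

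Up to $s/m$ cells can thus be used at no extra cost. Taking them to be cubes gives our main upper bound. The next three statements are derived in Appendix A.

**Theorem 5.** *For $\beta$-dispersed utilities with $(P,r)$-spread feedback, Algorithm 3 with a suitable grid, cells and $c$ has*

$$R_T\le\tilde O\Big(\sqrt{sT\big(m+M(m/s)^{r/d}\big)}\Big)+(mD+L)T^{1-\beta}.$$

If the feedback sets are the Lipschitz pieces, ordinary dispersion of their boundaries already gives a bound of this kind, without independence.

**Corollary 6.** *Suppose each $\Pi_t$ has at most $M$ sets, on each of which $u_t$ is $L$-Lipschitz. Suppose the inequality of Definition 2 holds for the number of rounds on which the ball meets more than one feedback set. Then, with $\epsilon=\max\{(m/s)^{1/d},T^{-\beta}\}$, one can achieve*

$$R_T\le\tilde O\big(\sqrt{msT(1+DM\epsilon)}\big)+(mD+L)T^{1-\beta}.$$

Bandit feedback is the case of singleton feedback sets.

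**Corollary 7.** *For $\beta$-dispersed utilities with bandit feedback and any $\epsilon\in[T^{-\beta},1]$, one can achieve $R_T\le\tilde O\big(\sqrt{m(s+\epsilon^{-d})T}\big)+(mD+L)\epsilon T$.*

### 4.2 Proof and insights

A comparator point that keeps beating the tracker keeps having its weight doubled. This can continue only if typical points are being doubled too. But then typical points beat the tracker, and the scout profits from them. We show that this profit pays for the tracker's loss. Both are measured by

$$\phi_I=\sum_\rho w_I(\rho)\,g_I(\rho)\,\mathbf 1[g_I(\rho)\ge4b_I],\qquad \Phi=\mathbb E\sum_{I\text{ dyadic}}\phi_I.$$

We begin with the guarantees of the two subroutines, proved in Appendix B.

**Lemma 8.** *Fix an interval $I$ and a slot of the tracker or scout. With probability at least $1-e^{-\Lambda}$, the sum over $I$ of the slot's conditional expected payoffs exceeds $\sum_{t\in I}\lambda_t$ (for the scout, $\sum_{t\in I}\lambda'_t$) by at most $b_I$.*

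**Lemma 9.** *Consider an audit started by Algorithm 3. Condition on its cell $Q$, and let $\mu_I=\sum_{t\in I}\mu_t(Q)$. Then*

*(a) $\mathbb E\sum_{t\in I}\langle x_t,g_t\rangle\ge-O(\Lambda^3\mu_I/G)$.*

*For each $\rho\in Q$, outside an event of probability at most $5e^{-\Lambda}$:*

*(b) if $\rho$ is flagged, then $g_I(\rho)\ge G/4$;*

*(c) if $g_I(\rho)\ge G\ge2^{22}\Lambda^5\mu_I/c$ and $|g_J(\rho)|\le2\Lambda G$ for every prefix $J$ of $I$, then $\rho$ is flagged.*

We will use $(2NT\Lambda)^{O(1)}$ events that each fail with probability $O(e^{-\Lambda})$. All quantities below are bounded by $(2NT\Lambda)^{O(1)}$, with absolute exponents. For large $C_0$, the failures therefore contribute at most one to the final bound. We omit these terms from the displays in this section.

The algorithm is designed to have two independence properties.

* **(I1)** The scout influences no other component. Conditional on the entire history of the tracker, audits and weights, the scout's pool for $I$ is still an independent sample from $w_I$.
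* **(I2)** Audits on $I$ influence no other component until $I$ ends, since ownership probabilities are fixed in advance. Their cells are therefore independent of $\big(w_I,(\lambda_t)_{t\in I}\big)$.

The scout can follow only one point at a time, so its $n$ candidates might get in each other's way. The tracker's larger pool prevents this.

**Lemma 10.** $\displaystyle\mathbb E\sum_{t}(\lambda'_t-\lambda_t)\ge\frac{n}{2e\Lambda}\Phi-b_{[T]}.$

*Proof.* Fix a dyadic $I$ and put $U(\rho)=\sum_{t\in I}u_t(\rho)$. Let $v$ be the largest value with $w_I(U\ge v)\ge1/n$. The tracker's $n\Lambda$ samples miss $\{U\ge v\}$ with probability at most $e^{-\Lambda}$. Otherwise, Lemma 8 gives $\sum_{t\in I}\lambda_t\ge v-b_I$, and so

$$w_I(g_I>b_I)\le w_I(U>v)<1/n. \tag{1}$$

Let $S_I$ be the largest value of $g_I(\rho)\mathbf 1[g_I(\rho)\ge4b_I]$ in the scout's pool for $I$. Condition as in (I1), and count only the outcomes in which exactly one sample has $g_I\ge4b_I$. By (1),

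$$\mathbb ES_I\ge n(1-1/n)^{n-1}\mathbb E\phi_I\ge(n/e)\,\mathbb E\phi_I.$$

Now fix a level, and suppose that $k$ of its intervals have $S_I>0$. Apply Lemma 8 to the best scout slot on each of them, and to the extra slot on the at most $k+1$ gaps. Since $S_I>0$ implies $S_I\ge32\Lambda c$,

$$\sum_t(\lambda_t'-\lambda_t)\ge\sum_IS_I-8\Lambda c(2k+1)-\frac{n\Lambda^2T}c\ge\frac12\sum_IS_I-b_{[T]},$$

where $I$ ranges over that level. Average over the at most $\Lambda$ levels and take expectations. ∎

The same quantity bounds how often any point can be flagged.

**Lemma 11.** *For every $\rho\in\mathcal X$, $\ \mathbb E|\{I:\rho\in F_I\}|\le\Lambda^2+32\Phi/(Kc)$.*

*Proof.* If $\rho$ is flagged on $k$ intervals of one level, its final weight at that level is $2^k/\big(N\prod_I(1+w_I(F_I))\big)\le1$. Hence $k\le\log_2N+2\sum_Iw_I(F_I)$.

By Lemma 9(b), a point $\rho'$ is flagged on $I$ only if its cell was selected for some $G$ with $16b_I\le G\le4g_I(\rho')$. Since $k_G\le2G/c$, there are at most $16g_I(\rho')/c$ audits with such thresholds, and none unless $g_I(\rho')\ge4b_I$. Property (I2) now gives $\mathbb Ew_I(F_I)\le16\,\mathbb E\phi_I/(Kc)$. Sum over the levels. ∎

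An audit may discard a point that does badly early in an interval and recovers later. The next lemma shows that enough of the advantage lies on intervals where this does not happen. For a sequence $(f_t)$, write $f_J=\sum_{t\in J}f_t$. Call a dyadic interval $J$ a *record* if $f_J\ge c_1:=256\Lambda c$ and $f_J\ge f_{J'}$ for every dyadic $J'\subseteq J$.

**Lemma 12.** *If all $f_t\le1$ and $H\ge c_1$, then every dyadic $I$ satisfies*

$$f_I\le c_1+\Lambda\sum_{\text{records }J\subseteq I}\min\{f_J,H\}.$$

*Moreover, every prefix $J'$ of a record $J$ has $|f_{J'}|\le\Lambda f_J$.*

*Proof.* Let $f^*$ be the largest value of $f_J$ over dyadic $J\subseteq I$. The inequality is immediate if $f^*<c_1$. If $c_1\le f^*<H$, it follows because a maximizer is a record.

Otherwise, let $J_1,\dots,J_k$ be the minimal dyadic subintervals with $f_J\ge H$. They are disjoint records. Each has $f_J<2H$, since its two halves have sums below $H$. The rest of $I$ is a union of at most $k\log_2T$ disjoint dyadic intervals, each a sibling of an interval containing some $J_i$. These contain no $J_i$, so each has sum below $H$. Thus $f_I\le kH(2+\log_2T)\le\Lambda kH$.

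Every prefix or suffix of a record $J$ is a disjoint union of at most $\Lambda$ dyadic subintervals, so its sum is at most $\Lambda f_J$. A prefix sum equals $f_J$ minus a suffix sum, which gives the lower bound. ∎

*Proof of Theorem 4.* The conditional expected payoff on round $t$ is

$$\lambda_t+\tfrac14(\lambda'_t-\lambda_t)+\sum_{\text{audits}}\langle x_t,g_t\rangle. \tag{2}$$

We first bound the comparator's advantage over the tracker. Fix one of its points $\rho$, set $H=Kc_1$, and define

$$\nu_t(\rho)=\frac{32n\Lambda^2+2^{23}\Lambda^5\mu_t(Q(\rho))}{c},\qquad f_t=g_t(\rho)-\nu_t(\rho).$$

Suppose $J$ is a record for $f$, and let $G$ be the power of two in $(g_J(\rho)/2,\,g_J(\rho)]$. Since $f_J\ge c_1$,

$$g_J(\rho)\ge32b_J+2^{23}\Lambda^5\sum_{t\in J}\mu_t(Q(\rho))/c.$$

Hence $G\in[16b_J,|J|]$, and the first condition of Lemma 9(c) holds. By Lemma 12, every prefix of $J$ has advantage at most $\Lambda f_J+\sum_{t\in J}\nu_t(\rho)\le2\Lambda G$ in absolute value. So $\rho$ is flagged whenever one of the $k_G$ audits with this threshold selects $Q(\rho)$.

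By (I2), conditional on $(\lambda_t)_{t\in J}$, this selection has probability

$$1-(1-1/K)^{k_G}\ge\tfrac12\min\{1,k_G/K\}\ge\frac{\min\{f_J,H\}}{2H}.$$

Summing over $J$ and applying Lemma 11,

$$\mathbb E\sum_{\text{records }J}\min\{f_J,H\}\le2H\Big(\Lambda^2+\frac{32\Phi}{Kc}\Big)=O(\Lambda^3Kc)+2^{14}\Lambda\Phi.$$

Split each phase of the comparator into at most $\Lambda$ dyadic intervals, and apply Lemma 12 to each. Since $\sum_t\nu_t(\rho_t^*)=O(\Lambda^5V/c)$, summing over the at most $m$ points gives

$$\mathbb E\sum_tg_t(\rho_t^*)\le O\big(\Lambda^5V/c+\Lambda^2sc+\Lambda^4mKc\big)+2^{14}m\Lambda^2\Phi. \tag{3}$$

By Lemma 10, the second term of (2) contributes at least $\frac{n}{8e\Lambda}\Phi-b_{[T]}$ in total. Our choice of $n$ makes this at least $2^{14}m\Lambda^2\Phi-b_{[T]}$, which cancels the last term of (3).

Finally, average Lemma 9(a) over the random cell. The $k_G$ audits for a pair $(I,G)$ cost $O(\Lambda^3\sum_{t\in I}\bar\mu_t/c)$ together. Each round belongs to at most $\Lambda^2$ such pairs, so all audits cost $O(\Lambda^5V/c)$. As $b_{[T]}=O(\Lambda c+\Lambda^5V/c)$, the theorem follows. ∎

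## 5 Lower bounds

We now show that both terms under the square root in Theorem 5 are necessary.

**Theorem 13.** *Fix $1\le r\le d$. Let $P\ge2$ be an integer, $M=P^r$, and $2\le m\le\min\{s,M\}$. For every online algorithm there is a process with $(P,r)$-spread feedback and convex feedback sets on which*

$$R_T=\tilde\Omega\Big(\min\Big\{T,\sqrt{sT\big(m+M(m/s)^{r/d}\big)}\Big\}\Big).$$

*Its utilities are $1$-dispersed with $L\le P$ and $D=O(P+\log T)$. If $T\ge sP^{3d}$, they can be taken constant on every feedback set.*

For this class, the dispersion term in Theorem 5 is $\tilde O(mP)$. Whenever the square root is at most $T$, it is at least $s(m+M(m/s)^{r/d})\ge mP$. The two theorems therefore match up to logarithmic factors. For $m>M$, monotonicity in $m$ shows that the bound $\sqrt{sMT}$ cannot be improved by more than logarithmic factors, when it is below $T$.

*Proof.* We use at most $s$ blocks of $\ell=\lfloor T/s\rfloor$ rounds. Leftover rounds have zero utility and one feedback set. In our constructions the rounds are independent given some hidden variables, which can be fixed at the end by averaging.

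In each construction, a fixed ball of radius $2\epsilon$ meets a boundary with probability $O(P\epsilon)$, independently across rounds. A Chernoff bound over an $\epsilon$-net bounds the expectation in Definition 2 by $O(P\epsilon T+\log T)$ for $\epsilon\ge1/T$. This proves the dispersion claim.

*The term $m$.* On round $t$, cut each of the first $r$ coordinates at $(i+U_t)/P$ for $1\le i<P$, where $U_t$ is uniform on $[0,1/2]$. Each of the $M$ resulting boxes contains a point that belongs to it on every round. Use $m$ boxes as bandit arms and give the others utility zero. The Bernoulli construction of Auer et al. [2, Theorem 5.1] forces expected regret $\frac1{20}\min\{\ell,\sqrt{m\ell}\}$ with $m$ arms in $\ell$ rounds. Independent copies in $s$ blocks give $\Omega(\min\{T,\sqrt{msT}\})$.

*The term $M(m/s)^{r/d}$.* Use $m-1$ independent epochs of $B=\lfloor s/(m-1)\rfloor$ blocks each. Let $q$ be an even integer of order $C_d\log(sP)$, with $C_d$ sufficiently large, and put

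$$a=\Big(\frac{P^d}{Bq^{2d+4}}\Big)^{r/d}=\tilde\Omega\big(M(m/s)^{r/d}\big).$$

If $a<1$, the first construction suffices. Otherwise set

$$n_0=\max\{\lceil\ell/a\rceil,2q\},\qquad\varepsilon=1/\sqrt{24n_0}.$$

Rescale the domain to $[0,P/\sqrt d]^d$, and call the points of $q^2\mathbb Z^d$ in it *sites*. There are at most $P^d$ sites. Since $a\ge1$, the set $\mathcal Z$ of sites other than the origin has $|\mathcal Z|\ge P^d/q^{2d+1}\ge q^3$. Write $j(\rho)$ for a site nearest to $\rho$, with a fixed rule for ties.

Each epoch has a uniformly random hidden site $j^*\in\mathcal Z$. In each block, the sites receive fresh independent coefficients $\xi_j$:

* The origin has $\xi_0=\gamma:=\cos(\pi/q)$.
* The hidden site has $\xi_{j^*}=\cos(\pi k/q)$, for a uniform even residue $k$ modulo $2q$.
* Every other site has $\xi_j=\cos(\pi k/q)$, for a uniform odd residue $k$ modulo $2q$.

Thus $|\xi_j|\le\gamma$ for $j\ne j^*$, while $\xi_{j^*}=1$ with probability $1/q$. The gap is $\delta:=1-\gamma\ge4/q^2$. The two distributions have equal moments of all orders below $q$, because the average of $e^{il\varphi}$ over $q$ equally spaced angles is zero for $0<|l|<q$.

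On each round draw $v_1,\dots,v_r$ uniformly from the unit ball and $U_1,\dots,U_r$ uniformly from $[0,1]$, all independently. Give each point the label

$$\chi_t(\rho)=\big(\lfloor\langle v_i,\rho\rangle+U_i\rfloor\big)_{i\le r}.$$

The feedback sets are the level sets of $\chi_t$. They are convex, and a cube of side $\epsilon$ in the original scale meets at most $(2+P\epsilon)^r$ of them.

Suppose first that $T\ge sP^{3d}$. We want each coefficient to affect the mean utility only near its own site, although the pieces may be long. For $k\in\mathbb Z^r$ define the filter

$$h(k)=\prod_{i=1}^r(-1)^{k_i}\binom{2d}{d+k_i}\Big/\binom{2d}{d}.$$

It has $h(0)=1$ and $|h|\le1$, and it vanishes unless $\|k\|_\infty\le d$. Give the piece with label $k$ an independent Bernoulli utility with mean

$$\frac12+\varepsilon\sum_j\xi_j\,h(k-\chi_t(j)).$$

Here $n_0\ge\ell/P^r\ge P^{2d}$. Hence $\varepsilon P^d\le1/4$, and the mean lies in $[1/4,3/4]$.

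Write $\frac12+\varepsilon F(\rho)$ for the expected utility of $\rho$ given the block's coefficients. The oscillation of $h$ cancels the contributions of distant sites. Precisely, Lemma 14 gives, with $\tau=\delta/(8q)$,

$$F(\rho)\le|\xi_{j(\rho)}|+\tau\ \text{ for all }\rho,\qquad F(j)\ge\xi_j-\tau\ \text{ for all sites }j. \tag{4}$$

For shorter horizons, keep the same feedback sets and use $u_t(\rho)=\sum_jY_{t,j}(1-\|\rho-j\|)_+$. The $Y_{t,j}$ are independent Bernoulli variables with means $\frac12+\varepsilon\xi_j$. These utilities are $P$-Lipschitz in the original scale, and (4) holds because the bumps have disjoint supports.

In both constructions, Lemma 15 shows that the learner rarely finds the hidden site: on every round, $\Pr[j(\rho_t)=j^*]\le1/(4q)$. By (4),

$$\mathbb EF(\rho_t)\le\gamma+\tau+\delta/(4q).$$

The comparator plays $j^*$ in blocks with $\xi_{j^*}=1$ and the origin otherwise. It uses at most $m$ points and $s$ phases, and $\mathbb EF(\rho_t^*)\ge\gamma+\delta/q-\tau$. The regret per round is therefore at least $\varepsilon\delta/(2q)\ge2\varepsilon/q^3$.

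The epochs contain at least $T/4$ rounds, and $\varepsilon\ge\frac17\min\{\sqrt{a/\ell},q^{-1/2}\}$. The total regret is $\tilde\Omega(\min\{T,\sqrt{asT}\})$, as required. ∎

## 6 Discussion and open problems

With semi-bandit feedback, the value of long-term memory depends on how many pieces meet an $m/s$ fraction of the domain. For spread feedback we have determined this dependence up to logarithmic factors. For constant $m\ge2$, recurrence removes the number of pieces from the regret once there are about $M^{d/r}$ phases, and in the worst case no earlier.

Several questions remain. Our tuning uses $m$, $s$ and the feedback parameters, and the analysis needs an oblivious adversary. The lower bound for piecewise constant utilities requires a long horizon, so better rates may be possible for that subclass in short games. We do not know whether Corollary 6 is tight. Finally, our cells are fixed in advance. Learning them online might give comparable bounds when the boundaries concentrate in an unknown region.

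# Appendix

## A Discretization

For $\epsilon_0\in[T^{-\beta},1]$, take a grid $\mathcal X$ with covering radius $\epsilon_0$ and $N=O(\epsilon_0^{-d})$ points. Round each of the comparator's $m$ points to the grid. The loss on a round is at most $L\epsilon_0$ if $u_t$ is $L$-Lipschitz on the corresponding ball, and at most one otherwise. By Definition 2, restricting comparators to $\mathcal X$ costs at most $(mD+L)\epsilon_0T$ in expectation.

In each proof below, $K=O(s/m)$ and we have a known bound $\mathbb EV\le V_0$ with $V_0\ge T$. Set $c=\sqrt{V_0/s}$. Applying Theorem 4 conditionally on the adversary's sequence gives expected regret $\tilde O(\sqrt{sV_0})$. If $c>T$, this bound holds trivially.

*Proof of Theorem 5.* Take $\epsilon_0=T^{-\beta}$ and $J=\lceil(s/m)^{1/d}\rceil$. The cells are the nonempty intersections of $\mathcal X$ with a partition of $\mathcal C$ into $J^d$ equal cubes. For each fixed grid comparator,

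$$\mathbb EV\le T\big(m+2(2+P/J)^r\big)=O\big(T(m+M(m/s)^{r/d})\big).$$

It remains to move the maximum inside the expectation. There are at most $N^m(mT)^s$ grid comparators, and the payoff of each is a sum of $T$ independent variables in $[0,1]$. By Hoeffding's maximal inequality, their expected maximum exceeds their maximum expectation by $O(\sqrt{sT\Lambda})$. ∎

*Proof of Corollary 6.* Use the same grid and cells. Let $Z$ be the largest number of rounds on which a single cell meets more than one feedback set. Each cell lies in a ball of radius $\sqrt d\,\epsilon$, so $\mathbb EZ\le\sqrt d\,D\epsilon T$. Every comparator has $V\le(m+2)T+(m+1)MZ$. Apply Theorem 4 to the best grid comparator for the realized sequence. ∎

*Proof of Corollary 7.* Take $\epsilon_0=\epsilon$ and divide the grid into $\min\{N,\lceil s/m\rceil\}$ cells of nearly equal size. Then $\mu_t(Q)\le1+Nm/s$, so every comparator has $V=O(Tm(1+N/s))$. Apply Theorem 4 to the best one. ∎

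## B Analysis of the subroutines

We write $\mathbb E_t$ for expectation conditional on everything that precedes the choice of the owner on round $t$.

*Proof of Lemma 8.* We treat the tracker. The proof for the scout is the same with $\lambda'_t$ in place of $\lambda_t$. There are $k\le n\Lambda^2$ slots. Let $i$ be the fixed slot, $v_t(i)$ its conditional expected payoff, and $p_t'$ the distribution just before the mixing step.

Suppose slot $j$ is played with payoff $v$, and put $\zeta=(1-v)/(1+cp_t(j))$. Then

$$\frac{p_t(i)}{p_t'(i)}\le1-p_t(j)\zeta+\mathbf 1[j=i]\frac{\zeta}{1-\zeta}.$$

We also have

$$\frac{\zeta}{1-\zeta}\le\frac{1-v}{cp_t(j)},\qquad p_t(j)^2\zeta\ge\frac{p_t(j)(1-v)}c-\frac1{c^2}.$$

Slot $j$ is played with probability $p_t(j)/4$, and the bounds are affine in $v$. Therefore

$$\mathbb E_t\frac{p_t(i)}{p_t'(i)}\le\exp\Big(-\frac{v_t(i)-\lambda_t}{4c}+\frac k{4c^2}\Big).$$

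The mixing step gives $p_t(i)\ge1/(2Tk)$ and $p_{t+1}\ge(1-\frac1{2T})p_t'$. Hence $\prod_{t\in I}p_t(i)/p_t'(i)\ge1/(4Tk)\ge e^{-\Lambda}$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\frac1{4c}\sum_{t\in I}(v_t(i)-\lambda_t)\le2\Lambda+\frac{k|I|}{4c^2}.$$

Multiplying by $4c$ proves the lemma. ∎

*Proof of Lemma 9.* Since $128\Lambda\le G\le T$, we have $\theta\le\eta\le1/4$ and $Ne^{-\Lambda}\le\eta^2$. Given the past, the audit plays each point $\rho$ with probability $x_t(\rho)$.

*One-step estimate.* Fix $t$ and $\rho$. Abbreviate $X=x_t(A_t(\rho))$, $\omega=\omega_t(\rho)$ and $u=u_t(\rho)$. Then

$$X+\eta\le1,\qquad\mathbb E_t\omega=\frac X{X+\eta},\qquad\mathbb E_t\omega^2\le\frac1{X+\eta}.$$

For $\theta'\in\{0,\theta\}$ let $\zeta=\eta(1-\omega)+\theta'(\omega u-\hat\lambda_t)$. Before removals, this is the increment of $\ln y_t(\rho)$ or of $\ln x_t(\rho)$, respectively. Its mean is at most $\theta'g_t(\rho)+\eta^2/(X+\eta)$.

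Write $\zeta=\eta-W$, where $W=\omega(\eta-\theta'u)+\theta'\hat\lambda_t\ge0$. At most one of $\omega$ and $\hat\lambda_t$ is nonzero, and $\mathbb E_t\hat\lambda_t^2\le4$. Thus $\mathbb E_t\zeta^2\le\eta^2+\mathbb E_tW^2\le6\eta^2/(X+\eta)$. Since $e^\zeta\le1+\zeta+\zeta^2$ for $\zeta\le1$,

$$\mathbb E_te^\zeta\le1+\theta'g_t(\rho)+\frac{7\eta^2}{X+\eta}. \tag{5}$$

Grouping points by their feedback set also gives

$$\sum_{\rho}\frac{x_t(\rho)}{x_t(A_t(\rho))+\eta}\le\mu_t(Q). \tag{6}$$

*Part (a).* Removals only decrease the total mass. By (5) with $\theta'=\theta$ and (6), the expected increase of $x_t(Q)$ on round $t$ is at most $\theta\langle x_t,g_t\rangle+7\eta^2\mu_t(Q)$. The mass starts at most at $\eta^2$ and stays nonnegative. Hence

$$\mathbb E\sum_{t\in I}\langle x_t,g_t\rangle\ge-8\eta^2\mu_I/\theta=-O(\Lambda^3\mu_I/G).$$

*Part (b).* We use the implicit exploration inequality of [15]. For $v\in[0,1]$, the bound $e^x\le1/(1-x)$ for $x<1$ gives $\mathbb E_te^{\eta\omega v}\le1+\eta v$. Apply this with $v=u_t(\rho)$ and with $v=1-u_t(\rho)$. By Ville's inequality, outside an event of probability $2e^{-\Lambda}$, every prefix of $I$ satisfies

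$$\sum\omega_tu_t\le\sum u_t+G/32,\qquad\sum\omega_t(1-u_t)\le\sum(1-u_t)+G/32$$

at the point $\rho$. By the maximal Azuma–Hoeffding inequality, outside another event of probability $2e^{-\Lambda}$, every prefix has

$$\Big|\sum(\hat\lambda_t-\lambda_t)\Big|\le\sqrt{8\Lambda|I|}\le b_I/2\le G/32.$$

So after each prefix $J$,

$$g_J(\rho)-z(\rho)-G/16\le\hat g(\rho)\le g_J(\rho)+G/16. \tag{7}$$

The upper bound proves (b).

*Part (c).* Since $\kappa\ge c/(4\Lambda^2G)$, the deterministic condition $G\ge2^{22}\Lambda^5\mu_I/c$ implies

$$10^3\Lambda\eta^2\mu_I\le\kappa. \tag{8}$$

As $\eta\mu_I\ge\eta G\ge1$, it also implies $6\Lambda\eta\le1$.

Let $\Delta_t=\sum_{\rho'}y_t(\rho')(e^{\eta(1-\omega_t(\rho'))}-1)$ be the change in $y_t(Q)$ before removals. By (5), (6) and $y_t\le ex_t$, we have $\mathbb E_t\Delta_t\le20\eta^2\mu_t(Q)$. Moreover,

$$\Delta_t=(e^\eta-1)y_t(Q)-e^\eta\sum_{\rho'}y_t(\rho')\big(1-e^{-\eta\omega_t(\rho')}\big).$$

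The first term lies in $[0,\eta\kappa]$. The subtracted term lies in $[0,4\eta]$ and is nonzero with probability at most $\kappa$. Therefore $\Delta_t\le\eta\kappa$ and $\mathbb E_t\Delta_t^2\le17\eta^2\kappa$. For $\sigma=6\Lambda/\kappa$ we have $\sigma\Delta_t\le1$, and so

$$\mathbb E_te^{\sigma\Delta_t}\le\exp\big(122\,\sigma\Lambda\eta^2\mu_t(Q)\big).$$

By Ville's inequality and (8), with probability at least $1-e^{-\Lambda}$, the total $y$-mass before removals never exceeds

$$\eta^2+122\Lambda\eta^2\mu_I+\kappa/6<\kappa/e.$$

On this event, the rule that removes all points is never triggered. Also, if $\rho$ is alive on a round, then after that round $z(\rho)\le\Lambda/\eta=G/32$. By (7), $|\hat g(\rho)-g_J(\rho)|\le G/8$ for the current prefix $J$. The assumption on prefixes gives $|\hat g(\rho)|\le3\Lambda G$, so $\rho$ stays alive. By induction it survives to the end, when $\hat g(\rho)\ge7G/8$, and it is flagged. ∎

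## C Lower bounds

We use the notation of Section 5. The letter $C$ denotes constants depending only on $d$.

**Lemma 14.** *The piecewise constant construction satisfies (4).*

*Proof.* For uniform $U\in[0,1]$ and real $x,y$, the difference $\lfloor y+x+U\rfloor-\lfloor y+U\rfloor$ equals the integer $k$ with probability $(1-|x-k|)_+$. Consequently,

$$F(\rho)=\sum_j\xi_j\,\psi(\rho-j)^r,\qquad\psi(w)=\mathbb E\,\Psi(\langle v,w\rangle),$$

where $v$ is uniform in the unit ball and

$$\Psi(x)=\binom{2d}d^{-1}\sum_{k=-d}^d(-1)^k\binom{2d}{d+k}(1-|x-k|)_+.$$

We have $\psi(0)=1$ and $|\psi|\le1$. The function $\Psi$ is supported on $[-d-1,d+1]$. It is a finite difference of order $2d$, so it integrates to zero against every polynomial of degree below $2d$.

Let $\varphi$ be the density of one coordinate of $v$. It is bounded, and smooth on $[-1/2,1/2]$. For $\|w\|\ge2(d+1)$, Taylor's theorem at zero gives

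$$|\psi(w)|=\frac1{\|w\|}\Big|\int\Psi(x)\,\varphi(x/\|w\|)\,dx\Big|\le C\|w\|^{-2d-1}.$$

The sites lie on a lattice of spacing $q^2$, and all except $j(\rho)$ are at distance at least $q^2/2$ from $\rho$. Their total contribution to $F(\rho)$ is therefore at most $Cq^{-4d-2}\le1/(2q^3)\le\tau$ in absolute value. Both inequalities in (4) follow. ∎

**Lemma 15.** *In either construction, every round $t$ of an epoch has $\Pr[j(\rho_t)=j^*]\le1/(4q)$.*

*Proof.* Condition on the earlier epochs. Let $\mathbb P_j$ be the law given $j^*=j$. Let $\mathbb P_0$ be the law with no hidden site, under which every site in $\mathcal Z$ uses odd residues.

Call round $t'$ a *hit* for $j$ if $\|\chi_{t'}(\rho_{t'})-\chi_{t'}(j)\|_\infty\le d$. In both constructions, feedback depends on $\xi_j$ only on hits. Let $\mathcal E_j$ be the event that $j(\rho_t)=j$ or that some block of the epoch has more than $n_0$ hits for $j$. We bound the average of $\mathbb P_j(\mathcal E_j)$.

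*Few sites receive many hits.* A hit requires $|\langle v_i,\rho_{t'}-j\rangle|\le d+1$ for all $i\le r$. Given the past and the played point, its probability is at most $C\min\{1,\|\rho_{t'}-j\|^{-r}\}$. Let $X_j$ be the sum of these conditional probabilities over one block. For every $\rho$,

$$\sum_{j\in\mathcal Z}\min\{1,\|\rho-j\|^{-d}\}\le C\log(2P)\le Cq.$$

The triangle inequality in $\ell_{d/r}$ gives $\sum_jX_j^{d/r}\le Cq\,\ell^{d/r}$ on every trajectory. Since $n_0\ge\ell/a$, at most $Cq\,a^{d/r}$ sites have $X_j>n_0/4$.

The variable $\exp(\text{number of hits}-(e-1)X_j)$ has expectation at most one. Hence the probability of more than $n_0$ hits together with $X_j\le n_0/4$ is at most $e^{-n_0/2}\le e^{-q}$. Summing over the blocks,

$$\frac1{|\mathcal Z|}\sum_j\mathbb P_0(\mathcal E_j)\le\frac{1+CBq\,a^{d/r}}{|\mathcal Z|}+Be^{-q}\le\frac C{q^2}+Be^{-q}. \tag{9}$$

*A few hits reveal almost nothing.* Fix $j$, and modify the game by replacing $\xi_j$ with zero after the first $n_0$ hits of each block. This changes neither $\mathbb P_0(\mathcal E_j)$ nor $\mathbb P_j(\mathcal E_j)$, because the two games agree until $\mathcal E_j$ has occurred.

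Consider one block, and condition on the past and on the other sites' coefficients. Include the partitions in the transcript. The feedback on the $i$th hit depends on $\xi=\xi_j$ through a single Bernoulli variable $Y_i$, which we also include. Its mean is $p_i+\varepsilon h_i\xi$, where $p_i\in[1/4,3/4]$ and $|h_i|\le1$ are determined before $Y_i$ is drawn.

The likelihood ratio of the transcript relative to $\xi=0$ is

$$\prod_{i\le n_0}(1+\xi Z_i)=\sum_k\xi^ke_k(Z),\qquad Z_i=\frac{\varepsilon h_i(Y_i-p_i)}{p_i(1-p_i)}.$$

Here $e_k$ is the elementary symmetric polynomial of degree $k$, and $Z_i=0$ if there is no $i$th hit. Under $\xi=0$, the $Z_i$ are martingale differences with conditional variances at most $6\varepsilon^2$. Induction on the recursion

$$e_k(Z_{1:i})=e_k(Z_{1:i-1})+Z_i\,e_{k-1}(Z_{1:i-1})$$

gives $\mathbb Ee_k(Z)^2\le\binom{n_0}k(6\varepsilon^2)^k\le4^{-k}$.

The two distributions of $\xi$ are supported on $[-1,1]$ and have equal moments below order $q$. The resulting transcript laws therefore have total variation distance at most $\sum_{k\ge q}\mathbb E|e_k(Z)|\le2^{1-q}$. Coefficients are independent across blocks, so coupling one block at a time yields

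$$\mathbb P_j(\mathcal E_j)\le\mathbb P_0(\mathcal E_j)+B2^{1-q}.$$

Together with (9), this bounds $\Pr[j(\rho_t)=j^*]$ by $C/q^2+B2^{2-q}$. This is at most $1/(4q)$ when $C_d$ is sufficiently large. ∎
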